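# One Inequality for FAVE: A Short Proof of Bounded and Vanishing Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu and Lui estimate the probability that a network flow fails by sampling links one at a time, guided by approximate conditional failure probabilities. Their main theorem says that a guide correct up to constant factors yields bounded relative error (BRE), and that an asymptotically exact guide yields vanishing relative error (VRE). We prove both claims from one elementary inequality, without the zero-variance distribution or any asymptotic expansion. With $n$ links and a guide correct within a factor $\kappa$, the squared relative error is at most $\kappa^n-1$. The same inequality gives the guarantees of the SEED algorithms directly. We also show that the "$O$" in the original hypothesis has to be read as two-sided, as the original proof reads it.

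## I. Introduction

A provider planning network capacity needs the probability that a flow's demand goes unmet. This probability is usually too small for plain simulation. Liu and Lui [1], [2] call its estimation the FAVE problem and solve it by sequential importance sampling (SIS). Their main theorem, [1, Thm. 6], gives conditions under which SIS keeps its relative accuracy as failures become rare.

**Motivation for a new proof:** The proof in [1] starts from the zero-variance distribution and its sequential factorization. It expands $n$ ratios of conditional probabilities asymptotically, multiplies the expansions, and substitutes the result into the variance. It assumes that the approximation ratios converge to limits depending only on the link index, and it omits the normalization that the algorithms perform. Applying the theorem to an algorithm then takes a further analysis of the conditional probabilities.

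**High level idea:** We compare the guide with its own average one step later. If this average is never more than $K$ times the current value, the final importance weight is at most $K^n$ times the initial value. A bound on the weight is a bound on the variance. Table I shows how each guarantee follows.

**Table I: Three uses of one inequality**

| Guide | $K$ | Initial value | Bound on squared relative error |
|---|---|---|---|
| Correct within a factor $\kappa$ | $\kappa$ | $\mu$ | $\kappa^n-1$ |
| SEED-BRE | $2$ | at most $\mu$ | $2^n-1$ |
| SEED-VRE | $1$ | union bound | $\prod_i(1-p_i)^{-1}-1$ |

Here $\mu$ is the flow failure probability and $p_i$ is the failure probability of link $i$.

**Contributions:**

- We prove the main theorem by one short argument that covers BRE and VRE together (Lemma 1 and Theorem 1). The ratios need not converge, and the bound holds before any limit is taken.
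- We derive the guarantees of SEED-BRE and SEED-VRE without approximating any conditional probability (Theorem 2).
- We show that the one-sided reading of the hypothesis is false, and that the base 2 in Table I cannot be lowered.

**Organization:** Section II reviews earlier work, and Section III fixes the model. Section IV contains the proofs. Section V treats multiple flows and partial information. Section VI tests the hypotheses and bounds on two examples, and Section VII concludes.

## II. Related Work & Preliminaries

### A. Network Reliability Estimation

The closest precursor of [1] is the work of L'Ecuyer, Rubino, Saggadi and Tuffin [3]. They sample links sequentially, approximating the zero-variance scheme by means of minimal cuts, and they prove BRE and, under extra conditions, VRE. Liu and Lui carry this approach from connectivity to flow demands.

Karp and Luby [4] estimate the probability of a union by choosing one of its events and sampling conditionally on it. Owen, Maximov and Chertkov [5, Thm. 1] bound the variance of that method by $\mu(U-\mu)$, where $U$ is the union bound.

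### B. Comparisons with Earlier Proof Techniques

Our lemma adapts a known idea. For $K=1$, its hypothesis is essentially the *nesting* of upper bounds that Huber [6] and Kuck et al. [7] use for rejection sampling. It is also a simple relative of the Lyapunov inequalities of rare-event simulation [8], [9]. Importance weights bounded by a variational upper bound appear in [10], and one-step multiplicative comparisons for guided sampling appear in [11].

What we add is the observation that nesting up to a factor $K$ suffices for all the BRE and VRE guarantees of [1]. Our detailed comparison is with the proof printed in [1], and all cited statement numbers refer to that version. We have not compared against the full texts of [2], [3], or the technical report to which [1] defers its other proofs. No result from any of these works is used below.

### C. Sampling Methods for Reliability Estimation

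Let $p$ be a distribution on a finite set, let $\mathcal R$ be the indicator of an event, and let $\mu=\mathbb E_p[\mathcal R]>0$. Importance sampling draws $x$ from another distribution $q$ and returns $\mathcal R(x)\omega(x)$, where $\omega=p/q$. If $q>0$ wherever $\mathcal Rp>0$, this estimator has mean $\mu$, and its one-run variance $\sigma^2$ satisfies

$$\sigma^2+\mu^2=\sum_{x:\,\mathcal R(x)p(x)>0}p(x)\,\omega(x). \tag{1}$$

We write $\mathrm{CV}=\sigma/\mu$ for the relative error.

## III. Problem Definition

A network has $n$ links, which fail independently with probabilities $p_i\in(0,1)$. A *configuration* is a vector $x\in\{0,1\}^n$, where $x_i=1$ means that link $i$ is down. Put $p_i(1)=p_i$, $p_i(0)=1-p_i$ and $p(x)=\prod_i p_i(x_i)$. The function $\mathcal R(x)\in\{0,1\}$ indicates failure of the flow. It is arbitrary, subject to $\mu>0$.

A *prefix* $u$ lists the states of the first few links, and $ub$ denotes $u$ followed by the bit $b$. The empty prefix is $\varnothing$. For a function $g$ on prefixes and a prefix $u$ of length $i-1<n$, define the one-step average

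$$\bar g(u)=p_i(0)\,g(u0)+p_i(1)\,g(u1).$$

The conditional failure probability $h(u)=\mathbb P[\mathcal R=1\mid u]$ satisfies

$$h(\varnothing)=\mu,\qquad \bar h=h,\qquad h(x)=\mathcal R(x)\ \text{ for configurations }x.$$

**Definition 1 (SIS).** A *guide* is a function $g\ge0$ on prefixes, written $\hat{\mathbb P}[\mathcal R=1\mid u]$ in [1]. After a prefix $u$ of length $i-1$, SIS assigns state $b$ to link $i$ with probability

$$q_i(b\mid u)=p_i(b)\,g(ub)/\bar g(u). \tag{2}$$

If $\bar g(u)=0$, we set $q_i(b\mid u)=p_i(b)$. The resulting distribution is $q(x)=\prod_i q_i(x_i\mid x_{1:i-1})$.

Rule (2) is the normalized step of Algorithms 2 and 3 in [1].

**Definition 2 (BRE and VRE).** Fix $n$ and $\mathcal R$, and let the $p_i$ and $g$ depend on a rarity parameter $\epsilon\to0$. The estimator has *BRE* if $\mathrm{CV}=O(1)$, and *VRE* if $\mathrm{CV}\to0$.

## IV. Algorithm Analysis

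### A. A Bound on the Weights

**Lemma 1.** *Let $K>0$. Suppose that $g(x)\ge\mathcal R(x)$ for all configurations $x$, and that $\bar g(u)\le Kg(u)$ for all prefixes $u$ of length less than $n$. Put $B=K^ng(\varnothing)$. Then SIS is unbiased, $\mathcal R\omega\le B$, and $\mathrm{CV}^2\le B/\mu-1$.*

**Proof.** By (2),

$$p_i(b)\,g(ub)=q_i(b\mid u)\,\bar g(u)\le K\,q_i(b\mid u)\,g(u).$$

The equality also holds when $\bar g(u)=0$, since both sides then vanish. Applying this inequality to links $n,n-1,\dots,1$ of $x$ gives

$$p(x)\mathcal R(x)\le p(x)\,g(x)\le K^n g(\varnothing)\,q(x)=B\,q(x).$$

So $q(x)>0$ and $\omega(x)\le B$ whenever $\mathcal R(x)=1$. By (1), $\sigma^2+\mu^2\le B\mu$. ∎

### B. Conditions for Efficient Sampling

**Theorem 1 (Conditions for BRE and VRE; [1, Thm. 6]).** *Suppose that $0<a\le A$ and*

$$a\,h(u)\le g(u)\le A\,h(u)\quad\text{for every nonempty prefix }u.$$

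*With $\kappa=A/a$, SIS is unbiased and*

$$\mathrm{CV}^2\le\kappa^n-1.$$

*In particular, it has BRE if $g=\Theta(h)$, and VRE if $g=(1+o(1))h$.*

**Proof.** Rule (2) is unchanged when $g$ is divided by $a$, and it never reads $g(\varnothing)$. So we may assume that $g(\varnothing)=\mu$ and $h\le g\le\kappa h$ everywhere. Then $g\ge\mathcal R$ on configurations, and

$$\bar g\le\kappa\bar h=\kappa h\le\kappa g.$$

Lemma 1 applies with $B=\kappa^n\mu$. As there are finitely many prefixes, the two asymptotic hypotheses allow $\kappa=O(1)$ and $\kappa\to1$, respectively. ∎

This completes the proof of the main theorem. The case $\kappa=1$ is the zero-variance theorem [1, Thm. 5], which is here a consequence and no longer an ingredient.

**Remark (the hypothesis).** The BRE condition is printed in [1] as $g=O(h)$. Its proof rewrites this as $g=(\theta_i+o(1))h$ on prefixes of length $i$ [1, Eq. (16)], and divides by $\theta_i$, so that $\theta_i>0$ is required. That condition implies $g=\Theta(h)$, so Theorem 1 covers it. It even gives VRE, because dividing $g$ by $\theta_i$ on prefixes of length $i$ leaves (2) unchanged. Under the literal one-sided reading the statement is false (Section VI-A).

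**Remark (normalization).** The proof in [1] works with the unnormalized product of the factors $p_i(x_i)g(x_{1:i})/g(x_{1:i-1})$, which equals $p(x)g(x)/g(\varnothing)$. If this product is assumed to be a distribution and is used as $q$, the conclusion is immediate. Indeed, $g(\varnothing)=\mathbb E_p[g(x)]\le A\mu$, so $\mathcal R\omega\le\kappa\mu$.

### C. SEED Algorithms

**1) SEEDs and their lists:** A *SEED* is a minimal set of links whose failure makes the flow fail, whatever the states of the other links. Let $\mathcal S$ be the family of SEEDs. As in [1, Sec. V-B], we assume here that the flow fails exactly when some SEED is entirely down, that is, $\mathcal R$ is monotone. Put

$$\Phi(T)=\prod_{i\in T}p_i,\qquad U=\sum_{S\in\mathcal S}\Phi(S).$$

The algorithms keep a list $\mathcal L(u)$ of sets of links not yet sampled. It starts as $\mathcal L(\varnothing)=\mathcal S$ and is updated at link $i$ by

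$$\mathcal L(u1)=\big(T\setminus\{i\}:T\in\mathcal L(u)\big),\qquad \mathcal L(u0)=\big(T\in\mathcal L(u):i\notin T\big).$$

After an update, the list may be *pruned* by any fixed rule that successively deletes entries containing another entry. Deleting duplicates gives the update routine of [1], and keeping only minimal entries gives its conditional SEEDs. Our proof allows either choice, as well as no pruning.

Updating and pruning both preserve the following property:

> (∗) A configuration extending $u$ fails if and only if some entry of $\mathcal L(u)$ is entirely down.

SEED-ZV evaluates $h$ from (∗) by inclusion–exclusion. It therefore has zero variance by Theorem 1 with $\kappa=1$, which is [1, Thm. 7]. SEED-BRE and SEED-VRE use, respectively, the guides

$$g_{\max}(u)=\max_{T\in\mathcal L(u)}\Phi(T),\qquad g_{\Sigma}(u)=\sum_{T\in\mathcal L(u)}\Phi(T),$$

both taken to be zero on an empty list.

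**2) Error bounds:**

**Theorem 2 ([1, Thms. 8 and 9]).** *Both estimators are unbiased. SEED-BRE satisfies $\mathrm{CV}^2\le2^n-1$, so it has BRE. SEED-VRE satisfies*

$$\mathrm{CV}^2\le\frac U\mu-1\le\prod_{i=1}^n(1-p_i)^{-1}-1,$$

*so it has VRE when all $p_i=O(\epsilon)$.*

**Proof.** If $\mathcal R(x)=1$, then $\mathcal L(x)$ contains the empty set by (∗). Hence both guides are at least $\mathcal R$ on configurations. For every set $T$,

$$p_i\,\Phi(T\setminus\{i\})+(1-p_i)\,\mathbf 1[i\notin T]\,\Phi(T)=\Phi(T), \tag{3}$$

as the two cases $i\in T$ and $i\notin T$ show. Pruning cannot increase either guide.

*SEED-BRE.* For $T\in\mathcal L(u)$, each term on the left of (3) is at most $g_{\max}(u)$. Thus $\bar g_{\max}\le2g_{\max}$. Also $g_{\max}(\varnothing)\le\mu$, since the failure of one SEED implies failure of the flow. Apply Lemma 1 with $K=2$.

*SEED-VRE.* Summing (3) over $\mathcal L(u)$ gives $\bar g_\Sigma\le g_\Sigma$. Lemma 1 with $K=1$ gives $\mathrm{CV}^2\le U/\mu-1$. The configurations whose set of down links is exactly a SEED are distinct failures, so

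$$\mu\ge\sum_{S\in\mathcal S}\Phi(S)\prod_{i\notin S}(1-p_i)\ge U\prod_{i=1}^n(1-p_i).\qquad∎$$

**Remark.** Without pruning, one sample costs $O(n|\mathcal S|)$ arithmetic operations: each step scans the list and updates each stored $\Phi(T)$ by at most one division. In this case $\bar g_\Sigma=g_\Sigma$, so $q(x)=p(x)M(x)/U$, where $M(x)$ counts the SEEDs that are down in $x$. Unpruned SEED-VRE is thus a sequential implementation of the Karp–Luby sampler [4], and the bound $U/\mu-1$ is that of [5]. Lemma 1 shows that the bound survives pruning.

## V. Practical Consideration

### A. Multiple Flows

Let flow $k$ have failure probability $\mu_k$ and an unbiased sampler $q^{(k)}$ with one-run variance $\sigma_k^2$. Sample from $q=\sum_kw_kq^{(k)}$, where the $w_k$ are fixed, positive, and sum to one.

**Corollary 1 ([1, Thm. 10]).** *Under $q$, the one-run variance for flow $k$ is at most $(w_k^{-1}-1)\mu_k^2+w_k^{-1}\sigma_k^2$. Hence mixing preserves BRE for every flow.*

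**Proof.** Since $q\ge w_kq^{(k)}$, the right side of (1) is at most $w_k^{-1}(\sigma_k^2+\mu_k^2)$. ∎

This is the usual argument for mixture sampling [12].

### B. Partial SEED Sets

Suppose that only a nonempty subfamily $\mathcal S'\subseteq\mathcal S$ is known. Let $\mathcal R'$ indicate that some member of $\mathcal S'$ is down, and put $\mu'=\mathbb E_p[\mathcal R']$. Here $\mathcal R$ need not be monotone.

**Corollary 2 (cf. [1, Lemma 1]).** *When run on $\mathcal S'$, the three SEED estimators have mean $\mu'$ and satisfy the guarantees of Section IV-C relative to $\mu'$.*

**Proof.** If $\mathcal L(u)$ is nonempty, so is $\mathcal L(u1)$. Then $\bar g(u)>0$, and (2) moves only to a prefix with a nonempty list. Every sample therefore has $\mathcal R'(x)=1$, and hence $\mathcal R(x)=1$. So the estimator equals $\mathcal R'\omega$, and Section IV-C applies to the monotone function $\mathcal R'$, whose SEED family is $\mathcal S'$. ∎

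**Remark.** The relative bias is $\mu'/\mu-1$, which vanishes under the good coverage condition $\mu'=(1+o(1))\mu$ of [1]. Conditioning on a prefix gives the same problem on the remaining links, so the conditional version follows too.

## VI. Evaluation of the Bounds

Both examples use $n$ links in series with $p_i=\epsilon$. The flow fails when any link is down, so $\mu\le n\epsilon$.

### A. A One-Sided Condition Is Not Enough

Take $n=2$ and the following guide.

| $u$ | $\varnothing$ | $0$ | $1$ | $00$ | $01$ | $10$ | $11$ |
|---|---|---|---|---|---|---|---|
| $h(u)$ | $2\epsilon-\epsilon^2$ | $\epsilon$ | $1$ | $0$ | $1$ | $1$ | $1$ |
| $g(u)$ | $\epsilon+(1-\epsilon)\epsilon^2$ | $\epsilon^2$ | $1$ | $0$ | $\epsilon$ | $1$ | $1$ |

Here $g\le h$, and $g>0$ wherever $h>0$, so the estimator is unbiased. Also $\bar g=g$, so normalization plays no role. We have $\omega(01)=g(\varnothing)/g(01)\ge1$, and (1) gives

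$$1+\mathrm{CV}^2\ge\frac{p(01)}{\mu^2}\ge\frac{1-\epsilon}{4\epsilon}\longrightarrow\infty.$$

Thus $g=O(h)$ alone does not imply BRE.

### B. SEED-BRE Can Need Exponentially Many Samples

Run SEED-BRE with general $n$. At a link $i<n$ reached with all earlier links up, $g_{\max}(u1)=1$ and $g_{\max}(u0)=\epsilon$. The link stays up with probability $(1-\epsilon)/(2-\epsilon)$. If the first $n-1$ links stay up, the last is forced down. The configuration $0\cdots01$ therefore has weight $(2-\epsilon)^{n-1}\epsilon$, and (1) gives

$$1+\mathrm{CV}^2\ge\frac{\big((1-\epsilon)(2-\epsilon)\big)^{n-1}}{n^2}\longrightarrow\frac{2^{n-1}}{n^2}\qquad(\epsilon\to0).$$

So the base 2 in Theorem 2 is optimal. On the same network, SEED-VRE has $\mathrm{CV}^2\le(1-\epsilon)^{-n}-1\to0$.

## VII. Conclusion

A guide whose one-step average grows by at most a factor $K$ produces weights at most $K^n$ times its initial value. This inequality proves the BRE and VRE theorem of Liu and Lui with an explicit constant. Applied to the maximum and the sum of SEED probabilities, it also proves the guarantees of their two linear-time algorithms.
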